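# Tight Bounds for Distributed Submodular Maximization on Arbitrary Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Large datasets are often spread over machines in a way that the analyst cannot choose. The two-round protocol GreeDi of Mirzasoleiman, Karbasi, Sarkar and Krause selects $k$ elements from $m$ such machines, and was shown to lose a factor of at most $\min(m,k)/(1-1/e)$ on monotone submodular objectives. Later work reduced this to $O(\sqrt{\min(m,k)})$. We determine the best possible factor, for all $m$ and $k$, to within an additive $7/4$. A small change to the second round of GreeDi achieves $\sqrt{\min(m,k)/2}+2$, and our lower bound applies to every two-round protocol that forwards a bounded number of elements. We then obtain the same leading term for non-monotone objectives, and square-root factors for knapsack and partition matroid constraints. General matroids behave differently. With rank $\rho$, at least $\rho$ machines and polynomial communication, the optimal factor lies between $\Omega(\rho/\log\rho)$ and $O(\rho\log\log\rho/\log\rho)$.

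## 1 Introduction

Exemplar clustering, active set selection and document summarization all ask for a small subset that maximizes a submodular function. When the data occupy many machines, a natural approach is to let each machine nominate a few elements and to choose the final subset among the nominees.

GreeDi (Mirzasoleiman, Karbasi, Sarkar and Krause, 2014) uses the greedy algorithm for both steps. Its main guarantee holds for every partition of the data. If all greedy runs have length $\kappa\ge k$, the output has at least a fraction
$$\frac{1-e^{-\kappa/k}}{\min(m,k)}$$
of the optimal value of $k$ elements. Under a hereditary constraint whose feasible sets have at most $\rho$ elements, a $\tau$-approximate subroutine gives the fraction $\tau/\min(m,\rho)$.

A random partition permits constant factors. However, data grouped by owner, location or time may be impossible to reshuffle. In this paper, we ask how well any two-round protocol can do on such data. Write $M=\min(m,k)$, or $M=\min(m,\rho)$ for general constraints. Our contributions are as follows.

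- We give a protocol with the communication and asymptotic running time of GreeDi and with factor at most $\sqrt{M/2}+2$. We prove a lower bound for all protocols that differs from our guarantee by $7/4$, for every $m$ and $k$.
- We show that GreeDi itself attains the optimal leading term.
- We extend the optimal leading term to non-monotone functions. We also obtain factor $4\sqrt M+2$ for a knapsack and $\sqrt{2\rho}+2$ for partition and graphic matroids. The previous guarantee in these settings was $O(M)$.
- For general matroids and $m\ge\rho$, we determine the tradeoff between the factor and the number $s\ge\rho$ of elements sent per machine, up to $O(\log\log s)$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats cardinality constraints, Section 5 treats the other settings, and Section 6 concludes. All proofs are in Appendix A.

## 2 Background and Related Work

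### 2.1 Arbitrary Partitions

The closest results are two sharper analyses of GreeDi. Barbosa et al. (2015) bound its factor by $O(\min(\sqrt k,m))$ and give instances on which it loses $\Omega(\sqrt k)$. Mirzasoleiman, Karbasi, Badanidiyuru and Krause (2015) obtain $\Theta(\sqrt M)$. Indyk et al. (2014) show that every small composable core-set loses $\Omega(\sqrt k/\log k)$, and Assadi and Khanna (2018) prove polynomial lower bounds for more general protocols for coverage.

Thus the order $\sqrt M$ was known for monotone functions under a cardinality constraint. What is new in that case is the optimal constant and the bounded additive gap. For non-monotone functions, knapsacks and matroids, we know of no earlier guarantee in this model better than $O(M)$.

### 2.2 Random Partitions and Streaming

On a random partition, GreeDi has a constant factor (Barbosa et al., 2015; Mirrokni and Zadimoghaddam, 2015). Two rounds can recover a fraction $0.545$ of the optimum if elements are duplicated (Mirrokni and Zadimoghaddam, 2015), or $1/2-o(1)$ if a random sample is broadcast first (Liu and Vondrák, 2019). Constant factors also hold in adversarial streams (see Feldman et al., 2020; Hajiaghayi et al., 2026), where each part of the input is processed with a summary of the earlier parts. None of these resources is available in our model.

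### 2.3 Techniques We Build On

The earlier square-root bounds already balance the length of a local greedy prefix against the gains that remain after it. We refine this balance using prices set by the second round. Hiding valuable elements among locally identical ones is standard in lower bounds (Indyk et al., 2014; Assadi and Khanna, 2018; Feldman et al., 2020). Disjoint greedy runs are a known remedy for non-monotonicity (Gupta et al., 2010; Barbosa et al., 2015; Alaluf et al., 2020).

Our protocol for general matroids resembles the branching construction of representative sets by Huang and Ward (2020). The corresponding lower bound absorbs a perturbation into a concave function of cardinality, an idea found in Csirmaz (1997). It also builds a matroid from a random set system, as do Balcan and Harvey (2018).

## 3 Submodular Maximization

### 3.1 Greedy Steps

For $f:2^V\to\mathbb R_{\ge0}$, write $f(e\mid S)=f(S+e)-f(S)$. The function is *submodular* if $f(e\mid S)\ge f(e\mid S')$ whenever $S\subseteq S'$ and $e\notin S'$. It is *monotone* if all these gains are nonnegative. We let $\mathrm{OPT}$ denote the largest value of a feasible set, and $\mathrm{OPT}_k=\max_{|S|\le k}f(S)$.

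A *greedy step in $U$* replaces $S$ by a set of largest value among $S$ and the sets $S+e$ with $e\in U$. Ties are broken arbitrarily. The gain of the step is nonnegative and is at least $f(e\mid S)$ for every $e\in U$. For monotone submodular $f$, the set $G^j$ obtained by $j$ steps from $\emptyset$ satisfies (Nemhauser et al., 1978)
$$f(G^j)\ge(1-e^{-j/T})f(P)\qquad\text{for all }P\subseteq U\text{ with }|P|\le T.\tag{1}$$

### 3.2 Two-Round Protocols

An adversary partitions $V$ into $V_1,\dots,V_m$. Machine $i$ knows the numerical parameters and the restrictions of $f$ and of the constraint to $V_i$. In a protocol of *size* $s$, each machine sends at most $s$ of its elements to a coordinator. The coordinator returns a feasible subset $A$ of the union $B$ of these elements. The protocol has *factor* $\alpha$ if $\mathrm{OPT}\le\alpha\,\mathbb E f(A)$ for every instance and partition.

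Our lower bounds allow shared randomness and unlimited computation. They hold even if the coordinator is told the entire instance, so additional messages cannot help.

The optimal factor under a cardinality constraint is governed by
$$\Lambda=\max\Big\{\sum_{i=1}^m\sqrt{k_i/k}\;:\;k_i\in\mathbb Z_{\ge0},\ \sum_i k_i=k\Big\}.$$
Cauchy–Schwarz gives $\Lambda\le\sqrt M$, with equality when $m\ge k$ or $m$ divides $k$. Taking $M$ parts of size at least $\lfloor k/M\rfloor$ gives $\Lambda\ge\sqrt{M/2}$ in all cases.

## 4 The Optimal Factor under a Cardinality Constraint

As in the original analysis of GreeDi, we allow the output size $\ell$ to differ from the benchmark size $k$. The standard problem is $\ell=k$.

### 4.1 A Limit for Intractable Protocols

We begin with a bound that no amount of computation can overcome.

**Theorem 1.** *Let $N\ge k$. For every protocol of size $s$ that returns at most $\ell$ elements, there is a monotone submodular instance with $N$ elements per machine on which*
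$$\frac{\mathbb E f(A)}{\mathrm{OPT}_k}\le\left(\Lambda\sqrt{\frac{k}{2\ell}}+\frac{k}{4\ell}\right)^{-1}+\frac{2s}{N}.$$
*In particular, if $\ell=k$ and $s$ does not depend on $|V|$, the factor is at least $\Lambda/\sqrt2+1/4$.*

### 4.2 Switching GreeDi

Algorithm 1 keeps the first round of GreeDi. In the second round, the coordinator switches to a local prefix whenever that prefix is better than its own solution at the same step.

> **Algorithm 1: Switching GreeDi**
>
> **Input:** sets $V_1,\dots,V_m$ and integers $1\le\kappa\le\ell$.
>
> 1. Machine $i$ makes $\kappa$ greedy steps in $V_i$, obtaining $\emptyset=S_i^0\subseteq\dots\subseteq S_i^\kappa$. It sends the selected elements in order.
> 2. Set $B=\bigcup_iS_i^\kappa$ and $G^0=\emptyset$.
> 3. For $j=1,\dots,\ell$, make one greedy step in $B$ from $G^{j-1}$. Let $G^j$ be the best among the resulting set and, if $j\le\kappa$, the sets $S_1^j,\dots,S_m^j$.
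> 4. Return $A=G^\ell$.

The following is our main result.

**Theorem 2.** *For every monotone submodular $f$ and every partition, Algorithm 1 returns at most $\ell$ elements, and*
$$\mathrm{OPT}_k\le\left(\Lambda\sqrt{\frac{k}{2\ell}}+1+\frac k\kappa\right)f(A).$$
*In particular, for $\kappa=\ell=k$ its factor is at most $\Lambda/\sqrt2+2\le\sqrt{\min(m,k)/2}+2$.*

Theorems 1 and 2 place the optimal factor in the interval $[\Lambda/\sqrt2+1/4,\ \Lambda/\sqrt2+2]$. They also identify the leading term for every output size $\ell$.

The local sets can be much smaller than $k$. With $\ell=k$ and $\kappa=\lceil k/M^{1/4}\rceil$, the factor is still $(1+o(1))\Lambda/\sqrt2$ as $M\to\infty$. This is consistent with the good behaviour of GreeDi for $\kappa<k$ in the experiments of Mirzasoleiman et al. (2014).

The proof writes $f(A)=u+\lambda\ell$, where $\lambda$ is the smallest greedy gain of the second round. Switching ensures that every local prefix of length $T$ is worth at most $u+\lambda T$. A machine holding $k_i$ optimal elements then accounts for roughly $\sqrt{2u\lambda k_i}$ of the optimum.

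### 4.3 Performance of GreeDi Itself

The original GreeDi omits the switches and returns the best of $G^k,S_1^k,\dots,S_m^k$. This affects only the lower-order term of our bound.

**Theorem 3.** *For monotone submodular $f$, GreeDi with $\kappa=k$ has factor at most $\Lambda/\sqrt2+\frac12\ln M+4$.*

## 5 Non-Monotone Functions and General Constraints

### 5.1 Non-Monotone Functions

Let $r=\lceil\sqrt M\rceil+1$. We run Algorithm 1 $r$ times with $\kappa=\ell=k$, each time deleting the elements sent in earlier runs. The deletions are local, so this still takes two rounds.

The coordinator also applies Random Greedy to all the elements it received, and returns the best set found. Random Greedy recovers in expectation a $1/e$ fraction of the optimum of any nonnegative submodular function under a cardinality constraint (Buchbinder et al., 2014).

**Theorem 4.** *For every nonnegative submodular $f$, this protocol has size $rk$ and factor at most $\Lambda/\sqrt2+8$.*

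By Theorem 1, this is optimal up to an additive constant. From here on, $f$ is monotone, feasible sets have at most $\rho$ elements, and $M=\min(m,\rho)$. Elements that are infeasible on their own are discarded.

### 5.2 Knapsack Constraints

Let the costs be $c(e)\in(0,1]$ and the capacity be $1$. A *density run* on $U$ repeatedly adds a new element of $U$ that maximizes $f(e\mid S)/c(e)$. It stops when $U$ is exhausted or the total cost exceeds $1$. A run splits into two feasible sets: its last element and the rest.

Each machine sends its density run. The coordinator makes a density run on $B$ and returns the best feasible set obtained by splitting these $m+1$ runs.

**Theorem 5.** *This protocol has size $\rho+1$ and factor at most $4\sqrt M+2$.*

Unit costs and Theorem 1 show that the order $\sqrt M$ is optimal.

### 5.3 Matroid Constraints

In both protocols below, the coordinator runs the usual matroid greedy algorithm on $B$.

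**Few types.** Suppose that $V$ is divided into $q$ known *types*, such that exchanging two elements of the same type preserves independence. A partition matroid has at most $\rho$ types, namely its parts. A graphic matroid has at most $\binom{\rho+1}{2}$ types, namely its parallel classes. Each machine makes $\lceil\sqrt{2\rho}\,\rceil$ greedy steps from $\emptyset$ within each type, ignoring the constraint, and sends all selected elements.

**Theorem 6.** *This protocol has size $q\lceil\sqrt{2\rho}\,\rceil$ and factor at most $\sqrt{2\rho}+2$.*

For partition matroids and $m\ge\rho$, Theorem 1 shows that the order $\sqrt\rho$ is optimal.

**General matroids.** Fix an integer $T\ge2$. Machine $i$ builds a tree of depth at most $T$ with root $\emptyset$. At a node $S$ with $|S|<T$, it scans $V_i\setminus S$ in nonincreasing order of $f(e\mid S)$. It keeps an element if the elements kept in this scan remain independent, and it stops once $T^2$ have been kept. The children of $S$ are the sets $S+e$ for the kept elements $e$. The machine sends every element that occurs in the tree.

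**Theorem 7.** *For every matroid, this protocol has size at most $2T^{2T}$ and factor at most $2\rho/T+(T+3)/2$. Consequently, for every $s\ge32$ there is a protocol of size $s$, running in time polynomial in $s$ and $|V|$, with factor*
$$O\!\left(\frac{\rho\log\log s}{\log s}+\sqrt\rho\right).$$

**Theorem 8.** *Every protocol of size $s$ for monotone submodular maximization over matroids of rank at most $\rho$ has factor*
$$\Omega\!\left(\frac{M}{\log(2Ms)}+\sqrt M\right).$$

For $m,s\ge\rho$, the two bounds differ by a factor $O(\log\log s)$. Polynomial communication therefore improves the linear guarantee by a nearly logarithmic factor, and by no more than a logarithmic one. For $m\ge\rho$, reaching $O(\sqrt\rho)$ requires size $2^{\Omega(\sqrt\rho)}$, and size $2^{O(\sqrt\rho\log\rho)}$ suffices.

When $m$ is small, the earlier $O(m)$ guarantee can be retained by running GreeDi alongside either protocol.

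## 6 Conclusion

We have determined the two-round approximation factor for arbitrary partitions up to an additive constant under a cardinality constraint, with or without monotonicity. We have also determined its order for knapsacks and, when $m\ge\rho$, for partition matroids. For general matroids a factor $\log\log s$ remains open. Our bounds do not settle the dependence on $m$ for matroids when $m$ is much smaller than $\rho$, and our knapsack and matroid protocols assume monotonicity.

## Appendix A. Proofs

All the upper bounds rest on one idea, which we use in the following form. Let $\emptyset=S^0\subseteq\dots\subseteq S^T$ have gains $\delta_t=f(S^t)-f(S^{t-1})$, and let $\lambda,p\ge0$. Since $f(\emptyset)\ge0$, averaging over $t\in\{0,\dots,T-1\}$ gives an index $t$ with
$$\lambda t+p\,\delta_{t+1}\le\frac{\lambda(T-1)}2+\frac{p\,f(S^T)}T.\tag{2}$$
We write $x_+=\max(x,0)$.

### A.1 Proof of Theorem 1

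Choose $k_1,\dots,k_m$ attaining $\Lambda$. The elements of machines with $k_i=0$ will have no effect on $f$, so we ignore these machines. On every other machine, let $Z_i$ be a uniformly random $k_i$-subset of $V_i$. Put $Z=\bigcup_iZ_i$ and $\tau_i=\sqrt{2\ell k_i}$.

For $0\le x\le k_i$ and $y\ge0$, define
$$\psi(y)=1-(1-y)_+^2,\qquad g_i(y)=\frac{(\tau_i+k_i)^2-(\tau_i+k_i-y)_+^2}{2k_i},$$
$$h_i(x,y)=g_i(x+y)-\ell\,\psi(y/\tau_i).$$
For a set $S$, let $x_i=|S\cap Z_i|$ and $y_i=|S\cap(V_i\setminus Z_i)|$. The objective is
$$f(S)=\ell\,\psi\Big(\sum_i y_i/\tau_i\Big)+\sum_ih_i(x_i,y_i).$$

*Submodularity.* The first term is a nondecreasing concave function of a nonnegative modular function. For the other terms, $\ell/\tau_i^2=1/(2k_i)$ gives
$$\partial_xh_i=\frac{(\tau_i+k_i-x-y)_+}{k_i},$$
$$\partial_yh_i=\frac{(\tau_i+k_i-x-y)_+-(\tau_i-y)_+}{k_i}=\frac{\min\{k_i-x,\ (\tau_i+k_i-x-y)_+\}}{k_i}.$$
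Both derivatives are nonnegative and nonincreasing in each variable. Hence $f$ is monotone and submodular, with $f(\emptyset)=0$.

*The local view.* For $S\subseteq V_i$ we have $f(S)=g_i(|S|)$, which does not depend on $Z$. Thus $B$ is independent of $Z$, and $\mathbb E|B\cap Z_i|\le sk_i/N$.

*The values.* For every choice of $Z$,
$$\mathrm{OPT}_k\ge f(Z)=\sum_i(\tau_i+k_i/2)=\Lambda\sqrt{2\ell k}+k/2=:F.$$
On the other hand, $\psi\le1$, $\partial_yh_i\le1$ and $\partial_xh_i\le(\tau_i+k_i)/k_i$. Every $A\subseteq B$ with $|A|\le\ell$ therefore satisfies
$$f(A)\le2\ell+\sum_i\frac{\tau_i+k_i}{k_i}\,|B\cap Z_i|.$$
Taking expectations gives $\mathbb Ef(A)\le2\ell+2sF/N$. Some fixed $Z$ satisfies this inequality, and dividing by $F$ proves the bound. The last statement follows by letting $N\to\infty$. ∎

### A.2 Proof of Theorem 2

The next two lemmas do not assume monotonicity.

**Lemma 9.** *Let $f$ be nonnegative and submodular, and let $S_i^t$ and $B$ be as in steps 1 and 2 of Algorithm 1. Suppose that $G\subseteq B$ and $\lambda,u,b\ge0$ satisfy*

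1. *$f(e\mid G)\le\lambda$ for all $e\in B$;*
2. *$f(S_i^T)\le u+b\lambda T$ for all $i$ and all $1\le T\le\kappa$.*

*Then for every $O\subseteq V$ with $|O|\le k$ there is $X\subseteq B$ such that*
$$f(O\cup X)\le f(G)+b\lambda k+\frac{uk}{\kappa}+\Lambda\sqrt{2u\lambda k}.$$

*Proof.* Let $k_i=|O\cap V_i|$, and consider only machines with $k_i>0$. Let $\delta_{i,t}$ be the gain of step $t$ on machine $i$. We first choose $T_i\in\{1,\dots,\kappa\}$ with
$$\frac{\lambda(T_i-1)}2+\frac{k_iu}{T_i}\le\sqrt{2u\lambda k_i}+\frac{k_iu}{\kappa}.$$
If $u=0$, take $T_i=1$. If $\lambda=0$, take $T_i=\kappa$. Otherwise, put $x=\sqrt{2uk_i/\lambda}$ and $T_i=\min(\kappa,\lceil x\rceil)$. Then $T_i-1\le x$ and $1/T_i\le1/x+1/\kappa$, which gives the inequality.

By (2) and condition 2, there is $t_i<T_i$ such that
$$\lambda t_i+k_i\delta_{i,t_i+1}\le b\lambda k_i+\frac{k_iu}{\kappa}+\sqrt{2u\lambda k_i}.\tag{3}$$

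Let $X=G\cup\bigcup_iS_i^{t_i}$. Starting from $G$, add the elements of the prefixes and then those of $O$, one at a time. An element that is already present contributes zero. A new prefix element contributes at most $\lambda$, by condition 1 and submodularity. A new element $o\in O\cap V_i$ contributes at most $f(o\mid S_i^{t_i})\le\delta_{i,t_i+1}$. All these bounds are nonnegative, so
$$f(O\cup X)\le f(G)+\sum_i\big(\lambda t_i+k_i\delta_{i,t_i+1}\big).$$
Now apply (3), together with $\sum_ik_i\le k$ and $\sum_i\sqrt{k_i}\le\Lambda\sqrt k$. ∎

**Lemma 10.** *Let $f$ be nonnegative and submodular, and let $A$ be the output of Algorithm 1. For every $O\subseteq V$ with $|O|\le k$ there is $X\subseteq B$ such that*
$$f(O\cup X)\le\Big(\Lambda\sqrt{k/(2\ell)}+1+k/\kappa\Big)f(A).$$

*Proof.* Let $v=f(A)$. Let $\lambda\ge0$ be the smallest gain among the coordinator's $\ell$ greedy steps, and let $G$ be the set from which that step was made. Then condition 1 of Lemma 9 holds.

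Every iteration increases the value by at least $\lambda$. Hence $f(G)\le v$, and
$$v\ge f(G^T)+\lambda(\ell-T)\qquad(0\le T\le\ell).$$
Put $u=v-\lambda\ell$. The case $T=0$ shows that $u\ge0$. For $1\le T\le\kappa$, the switching rule gives $f(S_i^T)\le f(G^T)\le u+\lambda T$. Thus condition 2 holds with $b=1$.

It remains to bound the terms in Lemma 9. Since $\kappa\le\ell$,
$$\lambda k+\frac{uk}\kappa=\frac k\kappa(\lambda\kappa+u)\le\frac k\kappa\,v.$$
Since $\sqrt{u\cdot\lambda\ell}\le v/2$, we also have $\sqrt{2u\lambda k}\le v\sqrt{k/(2\ell)}$. ∎

By induction, $|G^j|\le j$, so $|A|\le\ell$. For monotone $f$, take $O$ optimal in Lemma 10 and use $f(O)\le f(O\cup X)$. This proves Theorem 2. ∎

### A.3 Proof of Theorem 3

Let $G^0,\dots,G^k$ be the ordinary greedy sequence in $B$, let $\lambda$ be its last gain, and let $v$ be the value returned by GreeDi. The gains are nonincreasing. Hence $f(e\mid G^k)\le\lambda$ for all $e\in B$, and $f(G^j)\le v-\lambda(k-j)$ for all $j\le k$.

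Put
$$b=\max\{1,\lceil\tfrac12\ln M\rceil\},\qquad u=(1+e^{-b})v-\lambda k\ge0.$$
Consider a prefix $P=S_i^T$, and note that $f(P)\le v$. If $bT\le k$, then (1) gives
$$f(P)\le f(G^{bT})+e^{-b}v\le u+b\lambda T.$$
If $bT>k$, then $f(P)\le v\le u+\lambda k\le u+b\lambda T$.

Lemma 9 therefore applies with $G=G^k$ and $\kappa=k$. It yields
$$\mathrm{OPT}_k\le v+b\lambda k+u+\Lambda\sqrt{2u\lambda k}\le v+\big(b+\Lambda/\sqrt2\big)(1+e^{-b})\,v.$$
Finally, $b\le1+\frac12\ln M$, $be^{-b}\le1/e$ and $\Lambda e^{-b}\le1$. The factor is thus at most $\Lambda/\sqrt2+\frac12\ln M+2+1/e+1/\sqrt2$. ∎

### A.4 Proof of Theorem 4

Let $B_1,\dots,B_r$ be the disjoint sets sent in the $r$ runs, and let $v$ be the largest value returned by these runs. Split an optimal set $O$ into $O'=O\cap\bigcup_jB_j$ and $O''=O\setminus O'$. Submodularity and nonnegativity give $f(O)\le f(O')+f(O'')$. Random Greedy gives $f(O')\le e\,\mathbb Ef(A)$.

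The set $O''$ lies in the ground set of every run. By Lemma 10, there are sets $X_j\subseteq B_j$ with $f(O''\cup X_j)\le(\Lambda/\sqrt2+2)v$. For disjoint $X$ and $Y$, submodularity gives
$$f(O''\cup X)+f(O''\cup Y)\ge f(O''\cup X\cup Y)+f(O'').$$
Applying this $r-1$ times shows that $\sum_jf(O''\cup X_j)\ge(r-1)f(O'')$.

Since $v\le\mathbb Ef(A)$ and $\Lambda\le\sqrt M$, the factor is at most
$$\Big(1+\frac1{\sqrt M}\Big)\Big(\frac\Lambda{\sqrt2}+2\Big)+e\le\frac\Lambda{\sqrt2}+4+\frac1{\sqrt2}+e<\frac\Lambda{\sqrt2}+8.$$
∎

### A.5 Proof of Theorem 5

Let $v=f(A)$. Each run is a union of two candidate sets, so its value is at most $2v$. Densities are nonincreasing along a run. Hence the last element of a prefix of cost $C$ was selected with density at most $2v/C$.

Let $G$ be the coordinator's run. Either $G=B$ or $c(G)>1$. In both cases, $f(e\mid G)\le2v\,c(e)$ for all $e\in B$.

Let $O$ be optimal, and put $O_i=O\cap V_i$ and $c_i=c(O_i)$. For $c_i>0$, let $P_i$ be the longest prefix of the run of machine $i$ with cost at most $\sqrt{c_i}\le1$. If $P_i$ is the whole run, then $P_i=V_i$. Otherwise, the next element has density at most $2v/\sqrt{c_i}$. In both cases,
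$$\sum_{o\in O_i}f(o\mid P_i)\le2v\sqrt{c_i}.$$

Adding the sets $P_i$ and then $O$ to $G$, we obtain
$$f(O)\le2v+\sum_i\big(2v\sqrt{c_i}+2v\sqrt{c_i}\big).$$
At most $M$ of the $c_i$ are positive, and they sum to at most $1$. Thus $f(O)\le(2+4\sqrt M)v$. ∎

### A.6 Proofs of Theorems 6 and 7

Let $\emptyset=G_0\subset\dots\subset G_n=G$ be the coordinator's greedy sequence, ending in a basis of $B$. Let $\gamma_1\ge\dots\ge\gamma_n\ge0$ be its gains, and put $\gamma_j=0$ for $j>n$, including $j=\infty$. Let $v=f(G)$.

For $e\in V$, let $j(e)$ be the least $j$ with $e\in\operatorname{span}(G_j)$, or $\infty$ if there is none. The *price* of $e$ is $\lambda(e)=\gamma_{j(e)}$.

**Lemma 11.** *The prices satisfy the following.*

- (a) $f(e\mid G)\le\lambda(e)$ for $e\in B$.
- (b) $\sum_{e\in I}\lambda(e)\le v$ for every independent set $I$.
- (c) If $o\in\operatorname{span}(K)$, then $\lambda(e)\le\lambda(o)$ for some $e\in K$.
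- (d) If $e\in B$ and $o\in V$ have the same type, then $f(e\mid G)\le\lambda(o)$.

*Proof.* (a) The element $e$ was eligible at step $j(e)$, so $f(e\mid G)\le f(e\mid G_{j(e)-1})\le\gamma_{j(e)}$.

(b) At most $j$ elements of $I$ lie in $\operatorname{span}(G_j)$. If $I$ is ordered by $j(\cdot)$, its $t$-th element therefore has price at most $\gamma_t$.

(c) The set $K$ is nonempty because there are no loops, and $j(o)\le\max_{e\in K}j(e)$.

(d) This is clear if $e\in G$. Otherwise, $G_{j(e)}+e$ is dependent. Either $o\in G_{j(e)}$, or exchanging $e$ and $o$ shows that $G_{j(e)}+o$ is dependent. In both cases $j(o)\le j(e)$, and (a) completes the proof. ∎

A *$T$-chain for $o$* is a sequence $\emptyset=S^0\subseteq\dots\subseteq S^T\subseteq B$ that adds at most one element per step and satisfies $f(o\mid S^{t-1})\le f(S^t)-f(S^{t-1})$ for all $t$.

**Lemma 12.** *Let $O$ be independent. Suppose that each $o\in O$ has a $T$-chain whose elements satisfy $f(e\mid G)\le\mu_o$, where $\mu_o\ge0$. Then*
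$$f(O)\le\Big(1+\frac\rho T\Big)v+\frac{T+1}2\sum_{o\in O}\mu_o.$$

*Proof.* By monotonicity, the chain for $o$ satisfies $f(S_o^T)\le f(G\cup S_o^T)\le v+T\mu_o$. By (2) with $p=1$, some index $t_o$ satisfies
$$\mu_ot_o+f(o\mid S_o^{t_o})\le\frac{T+1}2\,\mu_o+\frac vT.$$
Add all the sets $S_o^{t_o}$ and then $O$ to $G$, and sum these inequalities. ∎

*Proof of Theorem 6.* Let $O$ be optimal and $T=\lceil\sqrt{2\rho}\,\rceil$. The greedy sequence within the type and machine of $o$ is a $T$-chain for $o$. By Lemma 11(d), we may take $\mu_o=\lambda(o)$. Lemmas 11(b) and 12 then bound the factor by
$$1+\frac\rho T+\frac{T+1}2\le\sqrt{2\rho}+2.$$
∎

*Proof of Theorem 7.* A tree has at most $\sum_{t=1}^TT^{2t}\le2T^{2T}$ nodes besides the root, and each of them adds one element. This proves the size bound.

Let $O$ be optimal. For $o\in O$, we build a chain by descending the tree of its machine. If the current node $S$ contains $o$, we repeat $S$ for the remaining steps.

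Otherwise, let $K$ consist of the elements kept at $S$ up to and including the moment when $o$ is scanned. If the scan stops earlier, let $K$ consist of all kept elements. Every $e\in K$ satisfies $f(e\mid S)\ge f(o\mid S)$. There are two cases.

- If $|K|=T^2$, then Lemma 11(b) gives $e\in K$ with $\lambda(e)\le v/T^2$.
- If $|K|<T^2$, then $o$ was scanned, so $o\in\operatorname{span}(K)$. Lemma 11(c) gives $e\in K$ with $\lambda(e)\le\lambda(o)$.

We move to the child $S+e$. By Lemma 11(a), the resulting chain satisfies Lemma 12 with $\mu_o=\lambda(o)+v/T^2$. The factor is therefore at most
$$1+\frac\rho T+\frac{T+1}2\Big(1+\frac\rho{T^2}\Big)\le\frac{2\rho}T+\frac{T+3}2.$$
For the last statement, take the largest $T\le\lceil2\sqrt\rho\,\rceil$ with $2T^{2T}\le s$. ∎

### A.7 Proof of Theorem 8

Each machine will hold one hidden valuable element. Every other element will be nearly redundant either in the objective or in the matroid. A random set system decides which of the two applies.

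**Lemma 13.** *Let $N\ge2$ and $d=\lceil5\ln N\rceil$. There are partitions $[N]\setminus\{o\}=X_o\sqcup H_o$, for $o\in[N]$, such that both families $Y\in\{X,H\}$ have the following property. For every $P\subseteq[N]$ with $|P|=4d$, fewer than $4d$ indices $o$ satisfy $|P\setminus Y_o|<d$.*

*Proof.* Place each $e\ne o$ in $X_o$ or $H_o$ by an independent fair coin. For fixed $P$ and $o$, the variable $|P\setminus Y_o|$ stochastically dominates $\mathrm{Bin}(4d,1/2)$. By Hoeffding's inequality, it is below $d$ with probability at most $e^{-d/2}$. These events are independent for distinct $o$.

Take a union bound over the family, the set $P$ and $4d$ indices. The failure probability is at most $2N^{8d}e^{-2d^2}\le2e^{-0.4d^2}<1$. ∎

Let $V=[m']\times[N]$ and $V_i=\{i\}\times[N]$. For $z\in[N]^{m'}$, put $Z=\{(i,z_i):i\in[m']\}$. Given a family $Y\in\{X,H\}$ and a parameter $D\in\{1,d\}$, define
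$$w_{i,o}(S)=\min\Big\{1,\ \mathbf 1[(i,o)\in S]+\frac{|S\setminus(\{i\}\times Y_o)|}D\Big\},\qquad p(S)=\sum_iw_{i,z_i}(S\cap V_i).$$
These functions are monotone and submodular.

**Lemma 14.** *There is a monotone submodular function $h$ on $V$ with $h(\emptyset)=0$, integer-valued when $D=1$, such that:*

- (i) its restriction to each $V_i$ does not depend on $z$;
- (ii) $h(S)\le168d^2/D+p(S)$ for all $S$;
- (iii) $h(J)\ge|J|$ for all $J\subseteq Z$.

*Proof.* Consider the monotone submodular function
$$Q(S)=p(S)-1-\sum_{(i,o)\notin Z}\big(1-w_{i,o}(S)\big).$$
It is very negative on small sets, so we will introduce it only gradually as $|S|$ grows.

*Bounds on $Q$.* Call $(i,o)$ *open* for $S$ if $w_{i,o}(S)<1$. Suppose that $|S|\ge5d$. If $(i,o)$ is open, then fewer than $d$ elements of $S$ lie outside $\{i\}\times Y_o$. Thus $V_i$ contains a majority of $S$, and at least $4d$ of its elements. In particular, all open pairs have the same $i$. Applying Lemma 13 to $4d$ elements of $S\cap V_i$ shows that fewer than $4d$ pairs are open.

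Put $c=6d/D$. For $5d\le|S|\le6d$ and $x\notin S$, it follows that
$$-4d\le Q(S)\le6d,\qquad 0\le Q(x\mid S)\le2+4d/D\le c.\tag{4}$$
The upper bound on $Q(S)$ uses $p(S)\le|S|$. In the bound on the gain, $p$ contributes at most $1$, the pair $(i,o)=x$ contributes at most $1$, and each other open pair contributes at most $1/D$.

*Definition of $h$.* Put $a=5d$. Define $\theta$ and $g$ on the nonnegative integers by $\theta(0)=g(0)=0$ and the increments
$$\sigma(t)=\theta(t+1)-\theta(t)=\begin{cases}1/D,&a<t\le a+D,\\0,&\text{otherwise,}\end{cases}$$
$$\Delta(t)=g(t+1)-g(t)=\begin{cases}4c,&t\le a,\\3c-2c(t-a)/D,&a<t\le a+D,\\0,&t>a+D.\end{cases}$$
Set
$$h(S)=g(|S|)+\theta(|S|)\,Q(S).$$
This is an integer when $D=1$. For $|S|=t$ and $x\notin S$,
$$h(x\mid S)=\Delta(t)+\theta(t+1)Q(x\mid S)+\sigma(t)Q(S).\tag{5}$$

*Submodularity.* Let $x$ and $y$ be distinct elements outside $S$. Using (5) and $Q(x\mid S+y)\le Q(x\mid S)$, we get
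$$h(x\mid S)-h(x\mid S+y)\ge\Delta(t)-\Delta(t+1)-\sigma(t+1)\big(Q(x\mid S)+Q(y\mid S)\big)+\big(\sigma(t)-\sigma(t+1)\big)Q(S).$$
The term containing $Q(x\mid S)+Q(y\mid S)$ vanishes unless $a\le t<a+D$, and then it is at least $-2c/D$ by (4). The last term vanishes unless $t\in\{a,a+D\}$, and then it is at least $-c$ by (4). By construction,
$$\Delta(t)-\Delta(t+1)=\frac{2c}D\,\mathbf 1[a\le t<a+D]+c\,\mathbf 1[t\in\{a,a+D\}].$$
Hence $h(x\mid S)\ge h(x\mid S+y)$.

*Monotonicity and (iii).* If $t\le a+D$, then (4) and (5) give $h(x\mid S)\ge c-4d/D\ge1$. If $t>a+D$, then $h(x\mid S)=Q(x\mid S)\ge p(x\mid S)\ge0$. Moreover, $p(x\mid S)=1$ when $x=(i,z_i)$ and $S\cap V_i=\emptyset$. Adding the elements of $J\subseteq Z$ one at a time proves (iii).

*Property (ii).* We have $g\le4c(a+D+1)\le168d^2/D$. Also $0\le\theta\le1$, $Q\le p$ and $p\ge0$.

*Property (i).* Let $S\subseteq V_i$. If $\theta(|S|)=0$, then $h(S)=g(|S|)$. Otherwise $|S|\ge D$, so $w_{i',o}(S)=1$ for all $i'\ne i$. Then
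$$Q(S)=-\sum_{o\in[N]}\big(1-w_{i,o}(S)\big),$$
which does not depend on $z$. ∎

We now prove the theorem. The case $M=1$ is trivial. Theorem 1, applied to the uniform matroid of rank $\rho$, gives the bound $\Omega(\sqrt M)$.

Let $N=Ms$ and $d=\lceil5\ln N\rceil$. If $M<336d^2$, then $M/d=O(\sqrt M)$ and we are done. Otherwise, use $m'=\lfloor M/2\rfloor$ machines, leave the others empty, and choose $z$ uniformly at random.

Let $f$ be the function of Lemma 14 for $Y=X$ and $D=d$. Let $R$ be the function of Lemma 14 for $Y=H$ and $D=1$. Declare $I$ independent if
$$|J|\le R(J)\qquad\text{for all }J\subseteq I.$$
For any integer-valued monotone submodular $R$ with $R(\emptyset)=0$, this defines a matroid (Edmonds, 1970). By (ii), its rank is at most $R(V)\le168d^2+m'\le\rho$. By (iii), $Z$ is independent and $f(Z)\ge m'$.

Put $W=\bigcup_i\{i\}\times H_{z_i}$, and let $I$ be independent. The function $p$ used for $R$ vanishes on subsets of $W$, so
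$$|I\cap W|\le R(I\cap W)\le168d^2.$$
Every element of $V_i$ outside $\{i\}\times X_{z_i}$ lies in $Z$ or in $W$. Hence the function $p$ used for $f$ satisfies $p(I)\le|I\cap Z|+|I\cap W|/d$. By (ii),
$$f(I)\le336d+|I\cap Z|.$$

By (i), neither the local objective nor the local matroid depends on $z$. Therefore $\mathbb E|B\cap Z|\le m's/N\le1$. For some fixed $z$, we obtain $\mathbb Ef(A)\le336d+1$, while $\mathrm{OPT}\ge\lfloor M/2\rfloor$. This gives the bound $\Omega(M/\log(2Ms))$. ∎
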